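# The Sample Complexity of Universal Hypothesis Testing with a Lévy Ball Null

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Kullback-Leibler divergence (KLD) of Yang and Chen is the KLD from a distribution to a Lévy ball. Thresholding its empirical value gives a universal test with optimal error exponents. This paper determines how far that test can be improved when the error probability is fixed and the alternatives approach the ball. The observations are i.i.d. and real valued, the nominal distribution function is continuous, and the radius is fixed in $(0,1)$. To detect every alternative whose robust KLD is at least $\gamma$, a sample size of order
$$\frac{\log(1/\gamma)}{\gamma}\cdot\frac{(\log\log\log(1/\gamma))^4}{(\log\log(1/\gamma))^3}$$
is shown to be necessary and sufficient as $\gamma\to0$. The order is $\gamma^{-1}\log(1/\gamma)$ for the robust KLD test with its best threshold, and $\gamma^{-1}$ when the alternative is known. The robust KLD test can therefore be improved by an unbounded factor, but no universal test avoids a nearly logarithmic loss.

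## I. Introduction

In universal hypothesis testing, the null hypothesis is specified and the alternative is not. Hoeffding [1] showed that on a finite alphabet, ignorance of the alternative costs nothing in the error exponents. Zeitouni and Gutman [2] obtained a weaker statement for real-valued observations. Yang and Chen [3] enlarged the null hypothesis to a Lévy ball $\mathcal P_0$ around a continuous distribution. They proved that the robust KLD $D(\mu\|\mathcal P_0)$ is weakly continuous in $\mu$, and that its empirical value yields optimal exponents among detectors with a fixed open rejection region.

Exponents concern one alternative at a time. They do not give the sample size at which a test becomes reliable against all $Q$ with $D(Q\|\mathcal P_0)\ge\gamma$. On a fixed finite alphabet, the cost of universality appears in second-order terms [4], but it need not change the order of this sample size. For example, for a total variation ball around a fully supported distribution, Saha and Ramdas [5] show that the KLD to the ball is comparable to the squared excess distance. Hence $O(1/\gamma)$ observations suffice there. They also construct a sequential test with expected sample size $O(\gamma^{-1}\log\log(1/\gamma))$.

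This paper shows that the Lévy ball behaves differently. Fix any continuous nominal distribution function, any radius in $(0,1)$, and any target in $(0,1)$ for the sum of the two worst-case error probabilities. As $\gamma\to0$, the required sample sizes have the following exact orders.

| Test | Sample size |
|---|---|
| Best test for a known alternative | $\gamma^{-1}$ |
| Best universal test | $\gamma^{-1}\log(1/\gamma)\,(\log\log\log(1/\gamma))^4/(\log\log(1/\gamma))^3$ |
| Robust KLD test, best threshold | $\gamma^{-1}\log(1/\gamma)$ |

The lower bound in the second row also applies to the worst-case expected sample size of sequential tests. The guarantee of [5] therefore has no counterpart for the Lévy ball.

The problem is one of tolerant testing; see [6] for recent results with norm balls. The closest earlier lower bound is due to Blanchard, Carpentier and Gutzeit [8], who build on Juditsky and Nemirovski [7]. For testing whether a $k$-dimensional Gaussian mean lies in an orthant, they place the squared minimax separation between the orders $k/\log^3k$ and $k$, at unit noise level. The Lévy ball turns out to have about $\log n$ relevant scales, a count familiar from monotone models [9], [10]. Each scale, however, carries a continuum of correlated constraints. This makes the rate larger than the orthant lower bound with $k=\log n$, by the factor $(\log\log\log n)^4$.

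Several tools are borrowed. Moment matching and unbiased estimation of analytic functions come from [7], [11]. Proving a statistical lower bound by duality and complex analysis follows [12]. The minimizer in Section III is a form of the taut string [13].

Section II sets up the problem. Section III gives a dyadic formula for the robust KLD and treats a known alternative. Section IV analyzes the robust KLD test and states the main theorem, and Section V concludes. The two halves of the main theorem are proved in the appendices.

## II. Preliminaries

Logarithms are natural, and $P(t)$ stands for $P((-\infty,t])$. Throughout, $P_0(t)$ is continuous and $\epsilon\in(0,1)$. The positive constants $c$ and $C$ depend only on $\epsilon$ and may change between occurrences. Limits are taken with $P_0$ and $\epsilon$ fixed.

### A. The Lévy ball and the robust KLD

The Lévy ball $\mathcal P_0=B_L(P_0,\epsilon)$ consists of the distributions $P$ with $L(t)\le P(t)\le U(t)$ for all real $t$, where
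$$L(t)=\max\{0,P_0(t-\epsilon)-\epsilon\},\qquad U(t)=\min\{1,P_0(t+\epsilon)+\epsilon\}.$$
Both functions are continuous and nondecreasing, and $U-L\ge\epsilon$. The robust KLD is
$$D(Q\|\mathcal P_0)=\inf_{P\in\mathcal P_0}D(Q\|P).$$
By [3, Theorem III.1], it is continuous in $Q$ under weak convergence. Only lower semicontinuity is used below.

### B. Intervals

Set $U(-\infty)=0$ and $L(+\infty)=1$. For an open interval $I=(s,t)$, possibly unbounded, define
$$m(I)=(L(t)-U(s))_+.$$
Every $P\in\mathcal P_0$ satisfies $P(I)\ge m(I)$.

If $m(I)>0$, the definitions give $P_0(I)>\epsilon$. For each integer $i$ with $0<i\epsilon<1$, fix a point $z_i$ with $P_0(z_i)=i\epsilon$. These points are called *anchors*. There are fewer than $1/\epsilon$ of them, and every interval with $m(I)>0$ contains one.

Let $r_j=2^{-j}$ for $j\ge0$. If sets $A_j$ satisfy $Q(A_j)\le r_j$, then for real coefficients $a_j$,
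$$\int\Big(\sum_j a_jr_j^{-1/2}1_{A_j}\Big)^2\mathrm dQ\le\sum_{i,j}|a_ia_j|\,2^{-|i-j|/2}\le6\sum_ja_j^2.\tag{1}$$

### C. Universal hypothesis testing

A detector $\phi$, possibly randomized, maps $n$ i.i.d. observations to $\{0,1\}$. Its risk at separation $\gamma$ is
$$R_n(\phi,\gamma)=\sup_{P\in\mathcal P_0}P^n(\phi=1)+\sup_{Q:\,D(Q\|\mathcal P_0)\ge\gamma}Q^n(\phi=0).$$
The robust KLD test $\Lambda_\eta$ of [3] outputs $1$ when $D(\hat\mu_n\|\mathcal P_0)>\eta$, where $\hat\mu_n$ is the empirical distribution.

## III. A Dyadic Formula for the Robust KLD

### A. The formula

Define the largest deficit of $Q$ at scale $j$, and a weighted sum of these deficits, by
$$\Delta_j(Q)=\sup_{I:\ r_{j+1}<m(I)\le r_j}(m(I)-Q(I))_+,\qquad S(Q)=\sum_{j\ge0}\frac{\Delta_j(Q)^2}{r_j}.$$
An empty supremum is zero. Since $\Delta_j\le r_j$, dominated convergence shows that $S$ is continuous under uniform convergence of distribution functions.

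**Theorem III.1.** *Let $P_0(t)$ be continuous and $0<\epsilon<1$. For every distribution $Q$,*
$$\tfrac1{56}S(Q)\le D(Q\|\mathcal P_0)\le9\epsilon^{-3}S(Q).$$

*Proof.* 1) *Lower bound.* Fix $P\in\mathcal P_0$, and let $p,q$ be the densities of $P,Q$ with respect to $P+Q$. Put $u=(\sqrt p-\sqrt q)_+$ and $H=\int u^2$. The KLD dominates the squared Hellinger distance, so $H\le D(Q\|P)$.

For finitely many $j$, choose intervals $I_j$ with
$$r_{j+1}<m(I_j)\le r_j,\qquad e_j:=m(I_j)-Q(I_j)>0.\tag{2}$$
We have $e_j\le P(I_j)-Q(I_j)$ and $p-q\le u^2+2u\sqrt q$. Therefore
$$e_j\le\min(r_j,H)+2\int_{I_j}u\sqrt q.$$
Summing two geometric series gives $\sum_j\min(r_j,H)^2/r_j\le4H$. The dual form of (1) gives $\sum_jr_j^{-1}(\int_{I_j}u\sqrt q)^2\le6H$. Hence $\sum_je_j^2/r_j\le56H$, which proves the lower bound.

2) *Upper bound.* Every distribution function is a uniform limit of finitely supported ones. By the continuity properties above, it suffices to treat $Q$ with atoms $x_1<\dots<x_k$ of total mass one.

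Divide the line into these $k$ atoms and the $k+1$ open gaps. Minimize $\sum_iQ\{x_i\}\log(Q\{x_i\}/P\{x_i\})$ over probability vectors on these cells, subject to
$$P(x_i-)\ge L(x_i),\qquad P(x_i)\le U(x_i).$$
Each feasible vector comes from a member of $\mathcal P_0$: spread the mass continuously in the gaps, and clip the distribution function to $[L,U]$. The minimum is finite because $(1-\epsilon)P_0+\epsilon Q\in\mathcal P_0$. Let $P$ be a minimizer. Put $f(x_i)=Q\{x_i\}/P\{x_i\}$, and $f=0$ on the gaps.

Fix $\lambda\ge0$, and let $I=(s,t)$ be a component of $\{f\le\lambda\}$ with $P(I)>0$. If $t$ is finite, it is an atom with $f(t)>\lambda$. Moving a little mass to $t$ from the last cell of $I$ that has positive mass lowers the objective. No atom lies between that cell and $t$, so the move can violate only the constraint $P(t-)\ge L(t)$. Together with the symmetric argument at $s$, this gives
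$$P(t-)=L(t),\qquad P(s)=U(s),\qquad P(I)=m(I).\tag{3}$$
At infinite endpoints these equalities hold by convention.

Each such component contains an anchor, so there are fewer than $1/\epsilon$ of them. With $\bar\Delta_j=\sup_{i\ge j}\Delta_i(Q)$, it follows that
$$\int_{\{f\le\lambda\}}(1-f)\,\mathrm dP\le\bar\Delta_j/\epsilon\qquad\text{whenever }P(f\le\lambda)\le r_j.\tag{4}$$

Consider the points $x$ with $f(x)<1$ and $P(f\le f(x))\in(r_{j+1},r_j]$. They have total mass at most $r_j$, and (4) gives $1-f(x)\le2\bar\Delta_j/(\epsilon r_j)$ for each of them. Since $\sum_j\bar\Delta_j^2/r_j\le2S(Q)$,
$$\int(1-f)_+^2\,\mathrm dP\le8\epsilon^{-2}S(Q).$$

Next, let $f^*=f(x^*)$ be the largest value of $f$, and let $\lambda$ be its second largest value. Take the nearest components of $\{f\le\lambda\}$ with positive mass on each side of $x^*$. Between them, $f=f^*$ almost surely under $P$. By (3), this region has mass at least $U(x^*)-L(x^*)\ge\epsilon$. The same holds if there is no such component on one or both sides. Thus
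$$\epsilon(f^*-1)\le\int(f-1)_+\,\mathrm dP=\int(1-f)_+\,\mathrm dP\le\bar\Delta_0/\epsilon.$$
Consequently $\int(f-1)_+^2\,\mathrm dP\le\epsilon^{-3}S(Q)$. The inequality $D(Q\|P)\le\int(f-1)^2\,\mathrm dP$ completes the proof. ∎

### B. Discussion

The formula shows that the robust KLD determines the sample size when the alternative is known. This is the benchmark for universal tests.

**Proposition III.2.** *Let $D(Q\|\mathcal P_0)=\gamma>0$. For testing $\mathcal P_0$ against this single $Q$, the smallest sum of worst-case error probabilities lies between $1-\sqrt{n\gamma/2}$ and $C/(n\gamma)$.*

*Proof.* The lower bound is Pinsker's inequality. For the upper bound, choose intervals as in (2) with $s:=\sum_je_j^2/r_j\ge S(Q)/2$. Let
$$T=\sum_j\frac{e_j}{r_j}\big(m(I_j)-\hat\mu_n(I_j)\big).$$
Under $Q$, this statistic has mean $s$ and, by (1), variance at most $6s/n$.

Under $P\in\mathcal P_0$, write the observations as $P^{-1}(V_i)$ with $V_i$ uniform on $[0,1]$. The preimage of $I_j$ contains an interval of length $m(I_j)$. Counting only the $V_i$ in these smaller intervals bounds $T$ from above by a variable with mean zero and variance at most $6s/n$. Threshold $T$ at $s/2$, and apply Chebyshev's inequality and Theorem III.1. ∎

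## IV. Limits of Robust Universal Hypothesis Testing

The lower bounds use a null distribution that follows the lower edge of the ball. Let $u^*=\min(\epsilon,1-\epsilon)/2$, and choose $t^*$ with $L(t^*)=u^*$. Define the atomless distribution $P^*\in\mathcal P_0$ by
$$P^*(t)=\begin{cases}L(t),&t\le t^*,\\ \min\{U(t),\,L(t)+t-t^*\},&t>t^*.\end{cases}$$

### A. The robust KLD test

**Theorem IV.1.** *Let $P_0(t)$ be continuous and $0<\epsilon<1$.*

1. *For $n\ge2$, $\gamma>0$ and $\eta=\epsilon^3\gamma/2016$, we have $R_n(\Lambda_\eta,\gamma)\le C\log n/(n\gamma)$.*
2. *For some $c>0$, we have $\liminf_{n\to\infty}\inf_\eta R_n(\Lambda_\eta,c\log n/n)\ge1$.*

*Proof.* 1) Write the observations as $Q^{-1}(V_i)$, and let $\hat V$ be the empirical distribution of the uniform variables $V_i$. The preimage of an interval $I$ containing an anchor $z$ is an interval of length $Q(I)$ whose closure contains $Q(z)$.

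Let $Z_j$ be the supremum of $|\hat V(J)-|J||$ over intervals $J\subseteq[0,1]$ of length at most $r_j$ whose closure contains $Q(z)$ for some anchor $z$. The maximal inequality for the uniform empirical process gives $\mathbb EZ_j^2\le Cr_j/n$.

For $0<m(I)\le r_j$,
$$\big|(m(I)-\hat\mu_n(I))_+-(m(I)-Q(I))_+\big|\le\big|\min(\hat\mu_n(I),r_j)-\min(Q(I),r_j)\big|\le Z_j.$$
When $Q(I)>r_j$, the last step uses a subinterval of the preimage of length $r_j$. The triangle inequality in $\ell^2$ now gives
$$\mathbb E\Big(\sqrt{S(\hat\mu_n)}-\sqrt{S(Q)}\Big)^2\le\sum_j\min(C/n,r_j)\le\frac{C\log n}n.$$

Under the null hypothesis, $S(Q)=0$, and an error requires $S(\hat\mu_n)>\epsilon^3\eta/9$. Under the alternative, $S(Q)\ge\epsilon^3\gamma/9$, and an error requires $S(\hat\mu_n)\le56\eta\le S(Q)/4$. Markov's inequality bounds both probabilities as claimed.

2) First let the source be $P^*$. For each $j$ with $n^{-1/2}\le r_j\le u^*$, take $I_j=(-\infty,t_j)$ with $t_j\le t^*$ and $L(t_j)=r_j$. Put $W_j=\sqrt{n/r_j}\,(r_j-\hat\mu_n(I_j))$. Then
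$$nS(\hat\mu_n)\ge T:=\sum_j\min\{(W_j)_+,1\}^2.$$
The Berry-Esseen theorem gives $\mathbb ET\ge c\log n$. Replacing an observation $x$ by $x'$ changes $T$ by at most $2b(x)+2b(x')$, where $b=\sum_j(nr_j)^{-1/2}1_{I_j}$. The Efron-Stein inequality and (1) therefore give $\operatorname{Var}T\le C\log n$. Hence, for some $c_0>0$,
$$(P^*)^n\big(D(\hat\mu_n\|\mathcal P_0)>c_0\log n/n\big)\to1.\tag{5}$$

Now take a translate $Q_1$ of $P_0$ far enough away that $S(Q_1)>0$, and put $Q_\tau=(1-\tau)P_0+\tau Q_1$. By continuity, $S(Q_{\tau_0})>0$ for some $\tau_0<1$. For large $n$, there is then $\tau_n\le\tau_0$ with
$$S(Q_{\tau_n})=\frac{\epsilon^3c_0\log n}{18n}.$$

Every interval with $m(I)>0$ has $Q_{\tau_n}(I)\ge\beta:=(1-\tau_0)\epsilon$. Under $Q_{\tau_n}$, the empirical probabilities of all intervals are uniformly within $O_P(n^{-1/2})$ of the true ones. So with probability tending to one, $\Delta_j(\hat\mu_n)=\Delta_j(Q_{\tau_n})=0$ whenever $r_j\le\beta/2$. Only a bounded number of scales remain, and therefore $S(\hat\mu_n)/S(Q_{\tau_n})\to1$ in probability. Theorem III.1 gives
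$$Q_{\tau_n}^n\big(D(\hat\mu_n\|\mathcal P_0)\le c_0\log n/n\big)\to1,\qquad D(Q_{\tau_n}\|\mathcal P_0)\ge c\log n/n.\tag{6}$$
Thresholds below $c_0\log n/n$ fail by (5), and all other thresholds fail by (6). ∎

### B. The best universal test

For large $n$, define
$$\rho_n=\frac{\log n}{n}\cdot\frac{(\log\log\log n)^4}{(\log\log n)^3}.$$

**Theorem IV.2.** *Let $P_0(t)$ be continuous and $0<\epsilon<1$. There are an absolute constant $c>0$ and a constant $C=C(\epsilon)$ with the following properties.*

1. *As $n\to\infty$, $\inf_\phi R_n(\phi,c\rho_n)\to1$. This remains true if both hypotheses are restricted to atomless distributions.*
2. *There are randomized detectors $\phi_n$ with $R_n(\phi_n,C\rho_n)\to0$.*

The proof occupies Appendices A and B. Its main steps are as follows.

1. Near the point where $L$ leaves zero, the ball contains about $\log n$ blocks that can be perturbed separately. In each block, the mean of a bounded statistic is an entire function of the perturbation (Lemma A.1).
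2. This function grows slowly when all constraints of the block are moved together. Two applications of the maximum principle (Lemma A.2) show that it is then locally close to a low-degree polynomial in each single constraint.
3. Duality gives two nearly indistinguishable priors on each block. One obeys all constraints, while the other violates some constraint with probability above one half (Lemma A.3). Theorem III.1 adds up the violations.
4. For achievability, the intervals are grouped into classes, few of which matter at each scale (Lemmas B.2 and B.3). Each class gives an approximately Gaussian observation of its deficit (Lemma B.4).
5. The detector estimates a function of each deficit that is bounded under the null hypothesis and grows rapidly outside it (Lemma B.1). The sum of these estimates concentrates (Lemma B.5).

To express the result in sample sizes, let
$$N(\gamma)=\frac{\log(1/\gamma)}{\gamma}\cdot\frac{(\log\log\log(1/\gamma))^4}{(\log\log(1/\gamma))^3}.$$

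**Corollary IV.3.** *Under the assumptions of Theorem IV.2, fix $\alpha\in(0,1)$ and let $\gamma$ be sufficiently small.*

1. *The least $n$ at which some detector has $R_n(\phi,\gamma)\le\alpha$ lies between $cN(\gamma)$ and $CN(\gamma)$. For the detectors $\Lambda_\eta$, it is of order $\gamma^{-1}\log(1/\gamma)$.*
2. *Let $\tau$ be a stopping time with $P(\tau<\infty)\le\alpha$ for every $P\in\mathcal P_0$. Then some atomless $Q$ with $D(Q\|\mathcal P_0)\ge\gamma$ has $\mathbb E_Q\tau\ge c(1-\alpha)N(\gamma)$.*

*Proof.* For fixed $a>0$ and $n=\lfloor aN(\gamma)\rfloor$, we have $\rho_n\sim\gamma/a$. The minimal risk does not increase with $n$, so Theorem IV.2 gives the first assertion. In particular, the required $n$ tends to infinity for every family of detectors. Theorem IV.1 then gives the order for $\Lambda_\eta$.

For the second part, take $a$ small and apply Theorem IV.2 to the detector $1\{\tau\le n\}$. Some atomless $Q$ with $D(Q\|\mathcal P_0)\ge\gamma$ must have $Q(\tau>n)\ge(1-\alpha)/2$. ∎

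## V. Conclusion

For a Lévy ball of fixed radius around a continuous distribution, not knowing the alternative multiplies the worst-case sample size by $(\log(1/\gamma))^{1-o(1)}$. Error exponents do not reveal this cost. The robust KLD test exceeds the optimal sample size by a factor of exact order $(\log\log(1/\gamma))^3/(\log\log\log(1/\gamma))^4$.

The detector that removes this factor has very large constants, and its purpose is to show that the lower bound is tight. The sharp dependence on the radius is not determined here.

## Appendix A: Proof of Theorem IV.2, Part 1

In both appendices, $n$ is large and
$$d=\log n,\qquad\ell=\log d,\qquad\delta=\ell^{-3/2}(\log\ell)^2,$$
so that $\rho_n=d\delta^2/n$.

Both proofs are carried out for a Poisson process $\Pi$ with intensity $nQ$. This changes only the constants. Indeed, a Poisson sample of mean size $2n$ contains at least $n$ points with probability tending to one. Likewise, $n$ observations supply a Poisson sample of mean size $n/2$ with probability tending to one.

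Let $K=\lfloor\ell\rfloor$. For each $r=r_j\in[n^{-1/2},u^*]$, call $[r/2,r]$ a *block*. The number of blocks lies between $d/2$ and $d$. In a block, take nodes
$$r/2=u_0<u_1<\dots<u_K<u_{K+1}=r,$$
with $u_1,\dots,u_K$ equally spaced from $2r/3$ to $5r/6$.

Each block receives its own parameter $g\in\Theta=[-\ell,1]^K$, and we set $g_0=g_{K+1}=0$. Define $\psi$ on $[0,u^*]$ by
$$\psi(u_k)=u_k-g_k\sqrt{r/n},$$
interpolating linearly between nodes and taking $\psi(u)=u$ outside the blocks. For large $n$, the function $\psi$ is increasing. Let $Q(t)=\psi(L(t))$ for $t\le t^*$ and $Q(t)=P^*(t)$ otherwise.

This $Q$ is atomless. It lies in $\mathcal P_0$ if every block parameter lies in $\Theta_0=[-\ell,0]^K$. The half-lines $(-\infty,t)$ with $L(t)=u_k$ show that the parameter $g$ of block $j$ satisfies
$$\Delta_j(Q)\ge\sqrt{r_j/n}\,\max_kg_k.\tag{7}$$

The counts in the cells between consecutive nodes are sufficient statistics, and different blocks are independent. Within a block, the counts are independent Poisson variables with means
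$$\lambda_i(g)=n(u_{i+1}-u_i)-(g_{i+1}-g_i)\sqrt{nr},\qquad0\le i\le K.$$
Denote their joint law by $\mathbb P_g$, and its mixture under a prior $\pi$ by $\mathbb P_\pi$.

**Lemma A.1.** *Let $v$ be a real function of the counts with $|v|\le2d^2$. Then $G(g)=\mathbb E_gv$ extends to an entire function on $\mathbb C^K$. If $|\operatorname{Re}g_k|\le\ell$ for all $k$, then $|G(g)|\le e^{15\ell}$ in each of two cases:*

1. *$\operatorname{Im}g=y\mathbf 1$ with $|y|\le\sqrt\ell$, where $\mathbf 1=(1,\dots,1)$;*
2. *$\operatorname{Im}g$ has at most one nonzero coordinate, of size at most $1$.*

*Proof.* The Poisson series for $G$ converges locally uniformly, and
$$|G(g)|\le2d^2\exp\sum_i(|\lambda_i|-\operatorname{Re}\lambda_i).$$
Since $nr\ge\sqrt n$, we have $\operatorname{Re}\lambda_i\ge n(u_{i+1}-u_i)/2$. Hence the exponent is at most
$$\sum_i\frac{(\operatorname{Im}\lambda_i)^2}{2\operatorname{Re}\lambda_i}\le\sum_i\frac{r\,(\operatorname{Im}g_{i+1}-\operatorname{Im}g_i)^2}{u_{i+1}-u_i}.$$
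This is $12y^2$ in the first case and at most $12K$ in the second. Finally, $2d^2\le e^{3\ell}$. ∎

**Lemma A.2.** *Let $u$ be subharmonic in the upper unit half-disc and upper semicontinuous on its closure. Suppose that $u\le0$ on the diameter and $u\le15\ell$ on the arc. Then $u(w)\le20\ell|w|$.*

*Proof.* The harmonic function
$$\frac2\pi\arg\frac{1+w}{1-w}=\frac2\pi\arctan\frac{2\operatorname{Im}w}{1-|w|^2}$$
has boundary values $0$ on the diameter and $1$ on the arc. It is at most $(4/\pi)\arctan|w|\le4|w|/3$. Apply the maximum principle. ∎

**Lemma A.3.** *Let $\theta=10^{-5}\delta$. For each block, there are finitely supported priors $\pi_0$ on $\Theta_0$ and $\pi_1$ on $\Theta$ such that*
$$d^2\|\mathbb P_{\pi_1}-\mathbb P_{\pi_0}\|_1+\pi_1\big(\max_kg_k<\theta\big)<\tfrac12.$$

*Proof.* Suppose that no such priors exist. The left side is the maximum, over statistics $|v|\le d^2$, of
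$$\mathbb E_{\pi_1}v-\mathbb E_{\pi_0}v+\pi_1(\max_kg_k<\theta).$$
These statistics form a compact convex set in the product topology. The expression is affine and continuous in $v$, and affine in the pair of priors. Under these conditions, the minimax theorem [14] allows the maximum over $v$ and the infimum over priors to be interchanged. Thus a single $v$ makes the expression at least $1/2$ for all priors.

Subtract $\sup_{g\in\Theta_0}\mathbb E_gv$ from $v$. Then $|v|\le2d^2$, and $G(g)=\mathbb E_gv$ satisfies
$$G\le0\ \text{ on }\Theta_0,\qquad G(g)\ge\tfrac12-1\{\max_kg_k<\theta\}\ \text{ on }\Theta.\tag{8}$$
In particular, $|G|\le1$ on $\Theta_0$. A contradiction follows in three steps.

1) *All coordinates together.* Let $g\in[-1,1]^K$, and suppose that $x=\max_kg_k>0$. For real $w\in[-1,1]$, the point $g-(x+\sqrt\ell\,w^2)\mathbf 1$ lies in $\Theta_0$. By the first case of Lemma A.1, Lemma A.2 applies to
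$$u(w)=\log\big|G\big(g-(x+\sqrt\ell\,w^2)\mathbf 1\big)\big|.$$
Evaluating at $w=i\sqrt x\,\ell^{-1/4}$ gives
$$\log|G(g)|\le20\ell^{3/4}\sqrt{(\max_kg_k)_+}\qquad\text{on }[-1,1]^K.\tag{9}$$
For $x\le0$, this bound is immediate.

2) *One coordinate.* Fix all coordinates but one in $[-\delta,\delta]$, and let $h(w)$ denote $G$ as a function of the remaining one. Since $\ell^{3/4}\sqrt\delta=\log\ell$, inequality (9) shows that
$$u(w)=\log|h(w)|-20\log\ell-20\ell^{3/4}\operatorname{Re}\sqrt w$$
is nonpositive on $[-1,1]$. Here $\sqrt w$ is the principal branch. By the second case of Lemma A.1, $u\le15\ell$ on the arc. Lemma A.2 and conjugate symmetry give
$$\log|h(w)|\le40\log\ell+20\ell\delta\le41\log\ell\qquad\text{for }|w|\le\delta.$$
Let $M=\lceil43\log\ell\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $M$ approximates $h$ within $\ell^{41}e^{-M}\le\ell^{-2}$ on $|w|\le\delta/e$.

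3) *Moment matching.* Let $x_0,\dots,x_M$ be the extremal points of the Chebyshev polynomial $T_M$, transferred to $[-\delta/e,0]$. Lagrange interpolation gives weights $a_i$ with $p(\theta)=\sum_ia_ip(x_i)$ for every polynomial $p$ of degree at most $M$. The weights alternate in sign. Using $T_M(1+y)\le e^{M\sqrt{2y}}$, we obtain
$$\sum_i|a_i|=T_M(1+2e\cdot10^{-5})\le\sqrt\ell.$$

Let $\nu_0$ put masses $(a_i)_+$ at the points $x_i$. Let $\nu_1$ put masses $(-a_i)_+$ at these points and unit mass at $\theta$. Divide both measures by their common total mass. The resulting probability measures have the same moments up to order $M$, and $\nu_1\{\theta\}\ge\ell^{-1/2}$.

Replace $\nu_0$ by $\nu_1$ in one coordinate at a time. Step 2 gives
$$\Big|\int G\,\mathrm d\nu_1^{\otimes K}-\int G\,\mathrm d\nu_0^{\otimes K}\Big|\le2K\ell^{-2}\to0.$$
By (8), however, the second integral is nonpositive, while the first is at least $\frac12-(1-\ell^{-1/2})^K\to\frac12$. This is a contradiction. ∎

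To finish, draw the block parameters independently, either all from their priors $\pi_0$ or all from their priors $\pi_1$. The first mixture is supported on $\mathcal P_0$. The two resulting laws of $\Pi$ are within $1/d$ in total variation.

Under the second mixture, with probability tending to one, at least $d/5$ blocks have $\max_kg_k\ge\theta$. On that event, (7) and Theorem III.1 give
$$D(Q\|\mathcal P_0)\ge\frac{d\theta^2}{280n}=\frac{10^{-10}}{280}\rho_n.$$
Every detector therefore has risk at least $1-o(1)$ at this separation, uniformly over detectors. A constant detector has risk $1$, so Part 1 follows. ∎

## Appendix B: Proof of Theorem IV.2, Part 2

Let $Z$ denote a standard normal variable.

**Lemma B.1.** *There is an absolute constant $\kappa>0$ with the following property. Put $a=16000\kappa\ell^{3/4}$ and $F(\theta)=\cosh(a\sqrt\theta)\,e^{-\kappa\theta^2}$. Then there is a real function $\Phi$ such that*
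$$\mathbb E\Phi(\theta+Z)=F(\theta),\qquad|\Phi(y)|\le Cd^{1/8}e^{-\kappa y^2/2},\qquad|\Phi'|\le Cd^{1/8}.$$
*Moreover, $-1\le F\le d^{1/8}$ on the real line, and*
$$F(\theta)\le C\ \text{ for }\theta\le40\ell^{-3/2},\qquad F(\theta)\ge\tfrac12e^{a\sqrt\theta/2}\ \text{ for }0\le\theta\le400\sqrt\ell.$$

*Proof.* The function $F$ is entire. Young's inequality gives $16000\ell^{3/4}|z|^{1/2}\le|z|^2/2+C_0\ell$ for an absolute constant $C_0\ge1$. With $\kappa=1/(8C_0)$, it follows that
$$|F(y+iv)|\le d^{1/8}\exp(-\kappa y^2/2+3\kappa v^2/2).$$

Define $\Phi(w)=\mathbb EF(w+iZ)$. This function is entire and real on the real line. It satisfies the stated bound, and it is at most $Cd^{1/8}$ in modulus on $|\operatorname{Im}w|\le1$. Cauchy's estimate then bounds $\Phi'$.

If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is rotation invariant. The mean value property gives $\mathbb EF(\theta+Z'+iZ)=F(\theta)$.

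The remaining bounds follow from two facts. For $\theta\le0$, we have $\cosh(a\sqrt\theta)=\cos(a\sqrt{-\theta})$. For $0\le\theta\le400\sqrt\ell$, we have $\kappa\theta^2\le a\sqrt\theta/2$. ∎

**Classes of intervals.** In this appendix, let $K=\lceil\ell^4\rceil$. Retain the scales $r=r_j$ with $nr\ge d^4$; there are at most $2d$ of them. At scale $r$, put $h=r/K$, so that $1/h$ is an integer.

For integers $0\le i<k\le1/h$ with $K/4\le k-i\le K$, form the class $\omega$ of intervals $(s,t)$ satisfying
$$(i-1)h<U(s)\le ih,\qquad kh\le L(t)<(k+1)h.$$
Discard empty classes. Classes at different scales are counted separately, and there are at most $2K^2n$ in total. Every interval with $r/2<m(I)\le r$ belongs to a class of scale $r$.

By continuity of $L$ and $U$, each class has a smallest member $I_\omega$, whose endpoints satisfy $U(s)=ih$ and $L(t)=kh$. This includes $s=-\infty$ when $i=0$, and $t=\infty$ when $k=1/h$. For all $I\in\omega$,
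$$r/4\le m(I_\omega)\le m(I)<m(I_\omega)+2h\le2r.\tag{10}$$

**The detector.** Define
$$M_\omega=\sup_{I\in\omega}\{nm(I)-\Pi(I\setminus I_\omega)\},\qquad Y_\omega=2\sqrt{M_\omega}-2\sqrt{\Pi(I_\omega)}.$$
By (10), $nr/4\le M_\omega\le2nr$. The variable $M_\omega$ depends only on the points outside $I_\omega$, so it is independent of $\Pi(I_\omega)$. The detector rejects the null hypothesis if
$$\sup_I\Big(\sqrt{nm(I)}-\sqrt{\Pi(I)}\Big)>15\sqrt\ell\qquad\text{or}\qquad\sum_\omega\Phi(Y_\omega)>\ell^9d.\tag{11}$$

All estimates below are uniform in $Q$. One concentration bound is used repeatedly. Consider a nested family of intervals $A$ extending to one side of a fixed endpoint. By the quantile transform, $\Pi(A)$ is a unit-rate Poisson process evaluated at time $nQ(A)$. Bernstein's maximal inequality bounds the probability of a deviation $u$ before time $x$ by $2\exp\{-u^2/(2x+2u)\}$. Thus, for $x\ge25\ell$, the following holds for the whole family with probability at least $1-2d^{-6}$:
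$$\begin{aligned}|\Pi(A)-nQ(A)|&\le5\sqrt{x\ell}&&\text{if }nQ(A)\le x,\\ \Pi(A)&\ge x-5\sqrt{x\ell}&&\text{if }nQ(A)>x.\end{aligned}\tag{12}$$

Call $Q$ *tame* if $\sqrt{nm(I)}-\sqrt{nQ(I)}\le30\sqrt\ell$ for all $I$. Every null distribution is tame. For tame $Q$,
$$n(m(I)-Q(I))\le60\sqrt{\ell\,nm(I)}.\tag{13}$$

**Lemma B.2.** *With probability tending to one, the first condition in (11) fails if $Q\in\mathcal P_0$ and holds if $Q$ is not tame.*

*Proof.* Apply (12) on both sides of every anchor, for $x=25\ell,50\ell,100\ell,\dots$, until $x\ge n$. The total failure probability is at most $Cd^{-5}$. Outside this event, every $I$ with $m(I)>0$ satisfies
$$|\Pi(I)-nQ(I)|\le10\sqrt{\ell\max\{25\ell,2nQ(I)\}}.$$
Hence $|\sqrt{\Pi(I)}-\sqrt{nQ(I)}|\le15\sqrt\ell$, which gives both claims. ∎

From now on, $Q$ is tame. Call a class of scale $r$ *active* if $Q(I_\omega)\le9r$.

**Lemma B.3.** *Each scale has at most $C\ell^8$ active classes. The inactive classes together satisfy $\sum\mathbb E|\Phi(Y_\omega)|\to0$.*

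*Proof.* Take two active classes of the same scale, with first indices $i\le i'$, whose smallest members share an anchor. The union $I$ of these two intervals has $Q(I)\le18r$ and $m(I)\ge(i'-i)h$. Tameness and $nr\ge d^4$ give $m(I)\le25r$. Thus $i'-i\le25K$. Each anchor therefore accounts for at most $26K^2$ active classes at this scale.

For an inactive class, $\Pi(I_\omega)\ge4nr$ except with probability at most $e^{-nr}$. In that case $Y_\omega\le-\sqrt{nr}\le-d^2$. Lemma B.1 gives $\mathbb E|\Phi(Y_\omega)|\le Cd^{1/8}e^{-cd^4}$. Summing over at most $2K^2e^d$ classes proves the claim. ∎

Put
$$\lambda_\omega=nQ(I_\omega),\qquad\bar M_\omega=n\sup_{I\in\omega}\{m(I)-Q(I\setminus I_\omega)\},\qquad\theta_\omega=2\sqrt{\bar M_\omega}-2\sqrt{\lambda_\omega}.$$
Then $nr/4\le\bar M_\omega\le2nr$, and
$$\theta_\omega=\frac{2n\sup_{I\in\omega}(m(I)-Q(I))}{\sqrt{\bar M_\omega}+\sqrt{\lambda_\omega}}.\tag{14}$$
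Tameness gives $\lambda_\omega\ge nr/5$, and (13) gives $\theta_\omega\le340\sqrt\ell$.

**Lemma B.4.** *Let $\hat\theta_\omega=2\sqrt{M_\omega}-2\sqrt{\lambda_\omega}$. Then*
$$\mathbb P\big(|\hat\theta_\omega-\theta_\omega|>40\ell^{-3/2}\big)\le4d^{-6},\qquad|\mathbb E\Phi(Y_\omega)-\mathbb EF(\hat\theta_\omega)|\le1.$$

*Proof.* The set $I\setminus I_\omega$ consists of a left piece and a right piece. Apply (12) to both families of pieces with $x=4nh$.

On the resulting event, a piece with $Q$-mass above $4h$ contains at least $2nh$ points. By (10), intervals having such a piece do no better than $I_\omega$ in the suprema defining $M_\omega$ and $\bar M_\omega$. The remaining intervals give $|M_\omega-\bar M_\omega|\le20\sqrt{nh\ell}$. Hence
$$|\hat\theta_\omega-\theta_\omega|\le40\sqrt{\ell/K}\le40\ell^{-3/2}.$$

Next, write $X=\Pi(I_\omega)$ and $\lambda=\lambda_\omega$. Then $Y_\omega=\hat\theta_\omega-\xi$, where
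$$\xi=2\sqrt X-2\sqrt\lambda=\frac{X-\lambda}{\sqrt\lambda}-\frac{(\sqrt X-\sqrt\lambda)^2}{\sqrt\lambda}$$
is independent of $\hat\theta_\omega$. By the $L^1$ Berry-Esseen bound, the first term is within $C/\sqrt\lambda$ of $Z$ in Wasserstein distance. The second term has mean at most $1/\sqrt\lambda$. Conditioning on $\hat\theta_\omega$ and using the bound on $\Phi'$, we find that the two expectations differ by at most $Cd^{1/8}/d^2\le1$. ∎

**Lemma B.5.** *The sum $H=\sum_{\omega\text{ active}}\Phi(Y_\omega)$ satisfies $\operatorname{Var}H\le C\ell^{16}d^{5/4}$.*

*Proof.* Let $\nabla_x$ denote the change caused by adding a point at $x$. The Poincaré inequality for square-integrable Poisson functionals [15, Theorem 18.7] states that
$$\operatorname{Var}H\le n\int\mathbb E(\nabla_xH)^2\,Q(\mathrm dx).$$

If $x\in I_\omega$, then
$$\mathbb E(\nabla_xY_\omega)^2\le\mathbb E\frac4{\Pi(I_\omega)+1}\le\frac4{\lambda_\omega}\le\frac{20}{nr}.$$

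If $x\notin I_\omega$, then $M_\omega$ changes by at most $1$, so $|\nabla_xY_\omega|\le2/\sqrt{nr}$. Let $A_x$ be the closed interval from $x$ to the nearer endpoint of $I_\omega$. By (10), there is no change when $\Pi(A_x)\ge2nh$. If $Q(A_x)>4h$, this event fails with probability at most $e^{-nh/2}\le n^{-2}$.

Let $E_\omega$ be the union of $I_\omega$ and $\{x\notin I_\omega:Q(A_x)\le4h\}$. For an active class, $Q(E_\omega)\le9r+8h\le10r$. The estimates above give
$$\|\nabla_x\Phi(Y_\omega)\|_2\le Cd^{1/8}\Big(\frac{1_{E_\omega}(x)}{\sqrt{nr}}+\frac1n\Big).$$
Sum over the active classes, square, and integrate. By Lemma B.3,
$$\operatorname{Var}H\le Cd^{1/4}\ell^{16}\Big(\sum_{j,j'}2^{-|j-j'|/2}+\frac{d^2}n\Big)\le C\ell^{16}d^{5/4},$$
where $j$ and $j'$ run over the retained scales. ∎

It remains to compute the mean of $H$ under the two hypotheses.

1) *Null hypothesis.* Here $\theta_\omega\le0$ by (14). Lemmas B.1 and B.4 give $\mathbb E\Phi(Y_\omega)\le C$ for every class. Therefore
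$$\mathbb EH\le C\ell^8d.\tag{15}$$

2) *Alternative.* Put $B=(400\kappa)^{-2}$, and suppose that $Q$ is tame with $D(Q\|\mathcal P_0)\ge36\epsilon^{-3}B^2\rho_n$. Let $s_j=\Delta_j(Q)\sqrt{n/r_j}$. Theorem III.1 gives
$$\sum_js_j^2\ge4d(B\delta)^2.$$

By (13), $s_j^2\le\min(3600\ell,nr_j)$. The scales with $nr_j<d^4$ thus contribute $O(\ell^2)=o(d\delta^2)$. The retained scales with $s_j<B\delta$ contribute at most $2d(B\delta)^2$. Hence the retained scales with $s_j\ge B\delta$ contribute at least $d(B\delta)^2$.

Fix one of these last scales. By (14), it has a class with $\theta_\omega\ge s_j/\sqrt2$. This class is active because $\lambda_\omega\le\bar M_\omega\le2nr$. By Lemma B.4, with probability at least $1-4d^{-6}$,
$$s_j/4\le\hat\theta_\omega\le400\sqrt\ell.$$
Write $x=\sqrt{s_j/(B\delta)}\ge1$. The choice of $B$ gives $a\sqrt{s_j}/4=10x\log\ell$. On the event above, Lemma B.1 yields
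$$F(\hat\theta_\omega)\ge\tfrac12\ell^{10x}\ge\tfrac12\ell^{10}x^4.$$
It follows that $\mathbb E\Phi(Y_\omega)\ge\frac14\ell^{10}s_j^2/(B\delta)^2$. Every other active class contributes at least $-2$. Summing gives
$$\mathbb EH\ge\tfrac14\ell^{10}d-C\ell^8d.\tag{16}$$

The means in (15) and (16) lie on opposite sides of the threshold $\ell^9d$, each at distance at least $\ell^9d/2$. Lemma B.5 and Chebyshev's inequality show that $H$ stays within $\ell^9d/4$ of its mean with probability tending to one. The inactive classes are negligible by Lemma B.3. Lemma B.2 handles the first condition in (11) and the alternatives that are not tame. Both error probabilities therefore tend to zero uniformly, which proves Part 2. ∎
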